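\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\NC}{\mathrm{NC}}

\title{\LARGE \bf Faster Exact Algorithms for the Relaxed Connected Dominating Set Problem on Planar and Nonplanar Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers the relaxed connected dominating set (RCDS) problem, which models the protection of a power network against undetectable data attacks. For planar graphs of branchwidth $k$, [Sou and Lu 2016] solves the problem in $O(k^2 432^k|E|)$ time and leaves nonplanar graphs open. A deterministic $O(10.5^k|E|)$ time algorithm is presented for planar graphs with arbitrary real node costs. It rests on a new way to prune and merge tables of noncrossing partitions, which needs neither Gaussian elimination nor matrix multiplication. The same method lowers the best known deterministic bound for the weighted planar connected dominating set problem on $n$ nodes from more than $2^{8\sqrt n}$ to $O(2^{6.81\sqrt n})$. For unit costs the planarity assumption is then removed. With the current matrix multiplication exponent, a minimum RCDS of any graph is found in $10.38^k|E|^{2+o(1)}$ deterministic time or $O(4.76^k|E|)$ randomized time. On general graphs, a base below 4 would give a faster algorithm for CNF satisfiability.
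\end{abstract}

\section{Introduction}
Power grid operators rely on state estimates computed from remote measurements, and coordinated changes to these measurements can pass the usual bad data tests \cite{LNR}. Reference \cite{DS} asks for the fewest buses whose protection rules out all such attacks. Sou and Lu \cite{SL} express this question as a graph problem, the relaxed connected dominating set (RCDS) problem. The feasible sets are known in graph theory as weakly connected dominating sets \cite{Dunbar}. Reference \cite{SL} proves NP-hardness for planar graphs. Its main algorithmic result is a dynamic program that solves planar instances in $O(k^2 3^{3k}4^{2k}|E|)=O(k^2 432^k|E|)$ time, given a sphere-cut decomposition of width $k$. Removing planarity is posed there as an open direction.

The strongest related results concern the connected dominating set (CDS) problem. Reference \cite{PBR} carries Cut\&Count \cite{CutCount} and the rank-based method \cite{BCKN} over to branch decompositions. Up to polynomial factors, it solves the CDS problem in randomized time $2^{\omega k}$ for small integer costs, and in deterministic time $((2+2^\omega)\sqrt6)^k$ for arbitrary costs. Here $\omega$ is the matrix multiplication exponent. For planar graphs with small integer costs, \cite{Meanders} recently obtained the deterministic base 14.81 by counting meanders. The rank-based method keeps tables small, but it pays for Gaussian elimination and for trying all pairs of table entries. The cost of the elimination is a recognized bottleneck \cite{Ned}.

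The main contribution of this paper is to remove the first cost and reduce the second on planar graphs. We show that the cheapest response to {\bf\emph{every}} possible outside connection pattern can be computed in time nearly linear in the number of patterns. These responses form a small table automatically, and they identify the pairs that need to be tried at the next merge. The resulting bases are 10.5 for the RCDS problem and 9.25 for the CDS problem, with arbitrary costs. The analysis uses the rank bound of \cite{CutCount,BCKN} and the triangular matrix argument behind the skew two families theorem \cite{Frankl}. Shrinking one family after fixing a member of another appears in \cite{FLPS}, where it is done by elimination.

The second contribution is the removal of planarity. This part combines the determinant method of \cite{BCKN}, the use of matrix multiplication on branch decompositions from \cite{Dorn}, and the Clifford algebra method that \cite{Wlo} introduced for tree decompositions. Our randomized base equals the one known for the CDS problem, and the dependence on $|E|$ is linear. Our deterministic base is less than half of the one obtained by transferring \cite{PBR} to the RCDS problem.

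{\bf Outline:} Section~\ref{sec:app} recalls the application. Section~\ref{sec:form} states the results, and Section~\ref{sec:dec} reviews the decompositions. Sections~\ref{sec:planar} and \ref{sec:general} treat planar and general graphs. Section~\ref{sec:comp} compares the bounds. Supporting proofs are in the Appendix.

\section{Application background}\label{sec:app}
Buses are modeled as nodes and transmission lines as edges. In the fully measured DC model, an undetectable attack corresponds to a nonconstant vector of fictitious phase angles. Protecting a bus secures the flow measurements on its lines, which forces equal fictitious angles at the two ends of each such line. All attacks are excluded exactly when the secured lines connect all buses \cite[Proposition~1]{SL}.

Two features of the application motivate the extensions below. First, the cost of protection may differ between buses. Second, networks need not be planar. Three of the eight IEEE benchmarks in \cite{SL} are nonplanar. Deleting edges to make them planar raises the optimum from 19 to 20 on the 57-bus system, and from 93 to 97 on the 300-bus system.

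\section{Problem formulation and complexity}\label{sec:form}
Let $G=(V,E)$ be a connected loopless graph with at least two edges. For a subgraph $H$ and a node set $D$, let $H^D$ consist of all nodes of $H$ and those edges of $H$ that have an end in $D$. The set $D\subseteq V$ is an {\bf\emph{RCDS}} if $G^D$ is connected.

Running times refer to a random access machine whose words hold an address or $O(\log|E|)$ bits. Real costs are only added and compared. We assume $2\le k\le|V|$, and $O^*$ hides factors polynomial in $k$ only.

\begin{proposition}[Main result]\label{p:main}
Let $G$ be given with a branch decomposition of width $k$, and fix $\alpha>\omega$.
\begin{itemize}
\item[(a)] If it is a sphere-cut decomposition, then for arbitrary real node costs a minimum cost RCDS can be found deterministically in $O(10.5^k|E|)$ time.
\item[(b)] For every $G$, a minimum cardinality RCDS can be found deterministically in $8^{\alpha k/2}|E|^{2+o(1)}$ time.
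\item[(c)] For every $G$, a randomized algorithm returns an RCDS in $O(2^{\alpha k}|E|)$ time. This set has minimum cardinality with probability at least $1-1/|E|$.
\end{itemize}
\end{proposition}

Part (a) does not depend on $\omega$. The bound $\omega\le9/4$ over $\mathbb C$ from the preprint \cite{OAI} gives the bases 10.38 in (b) and 4.76 in (c). The earlier bound $\omega<2.372$ \cite{ADV} gives 11.78 and 5.18.

\begin{proposition}\label{p:lower}
Suppose that for some $\varepsilon\in(0,3)$ a minimum cardinality RCDS can be found in $(4-\varepsilon)^k|E|^{O(1)}$ time, given a branch decomposition of width $k$. Then for some $\delta>0$ the satisfiability of a CNF formula $F$ can be decided in $(2-\delta)^w|F|^{O(1)}$ time, given a width $w$ path decomposition of its primal graph. The same implication holds for randomized algorithms.
\end{proposition}

The proof is in Appendix~\ref{a:lower}. The conclusion would contradict the pathwidth hypothesis of \cite{Lampis}. It would also beat exhaustive search exponentially for CNF formulas of unbounded clause length, which remains open after the refutation of the Exponential Time Hypothesis \cite{SH}. Under the randomized form of either hypothesis, the best base on general graphs lies between 4 and $2^\omega$.

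\section{Branch and sphere-cut decompositions}\label{sec:dec}
A {\bf\emph{branch decomposition}} is a tree with inner nodes of degree three whose leaves correspond bijectively to $E$. We root it by subdividing one tree edge and attaching a root edge there. For a tree edge $e$, let $G_e$ be the subgraph formed by the edges at the leaves below $e$, and let $\bar G_e$ be formed by the other edges. Put
\[
M_e=V(G_e)\cap V(\bar G_e),\qquad U_e=V(G_e)\setminus M_e .
\]
The set $M_e$ is the {\bf\emph{middle set}}, and the width is $\max_e|M_e|$. Only the root edge has an empty middle set.

If $e$ has children $e_1,e_2$, there are disjoint sets $X,Y,Z,I$ with
\begin{gather*}
M_{e_1}=X\cup Y\cup I,\qquad M_{e_2}=Y\cup Z\cup I,\\
M_e=X\cup Z\cup I,\qquad U_e=U_{e_1}\cup U_{e_2}\cup Y .
\end{gather*}
Their sizes $x,y,z,i$ satisfy
\begin{equation}\label{e:width}
\max\{x+y,\ y+z,\ x+z\}\le k-i .
\end{equation}

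Let $G$ be drawn on the sphere without crossings. In a {\bf\emph{sphere-cut decomposition}} \cite{DPBF}, each nonroot $e$ has a closed disc $\Delta_e$ that contains $G_e$. Its interior avoids $\bar G_e$, and its boundary meets $G$ exactly in $M_e$, which orders $M_e$ cyclically. The discs of two siblings have disjoint interiors and lie in the disc of their parent, unless the parent is the root. For a connected bridgeless plane graph, such a decomposition with width equal to the branchwidth can be computed in $O(|V|^3)$ time \cite{ST,GT,DPBF,MP}. Bridges may be doubled first. This changes neither the feasible sets nor a branchwidth of two or more.

Three consequences of the definition are used.
\begin{itemize}
\item[(S1)] Disjoint connected subgraphs of $G_e$ cannot contain interleaved pairs of nodes of $M_e$. The same holds in $\bar G_e$.
\item[(S2)] $i\le2$.
\item[(S3)] After deleting $I$, the sets $X$ and $Y$ are complementary arcs in the cyclic order of $M_{e_1}$.
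\end{itemize}
Property (S1) follows from the Jordan curve theorem. The other two are trivial at the root. Elsewhere, $\Delta_{e_1}$, $\Delta_{e_2}$ and the closed complement of $\Delta_e$ have disjoint interiors. Three common boundary points would give a plane drawing of $K_{3,3}$. Alternating nodes of $X$ and $Y$ would give two disjoint curves outside $\Delta_{e_1}$ with interleaved ends on its boundary.

\section{Dynamic programming for planar graphs}\label{sec:planar}

\subsection{Notations}
\begin{description}
\item[$\NC$:] $\NC(M)$ is the set of noncrossing partitions of a cyclically ordered set $M$. We write $\NC(m)$ if $M=\{1,\dots,m\}$.
\item[$\sim$:] Partitions $a,w$ of a nonempty set are {\bf\emph{compatible}}, written $a\sim w$, if their join has one block. The join is the finest partition coarser than both, and it may have crossings.
\item[$b$:] Given an ordered list of partitions, the {\bf\emph{best response}} $b(w)$ is its first member compatible with $w$. We put $b(w)=\infty$ if there is none, and omit $\infty$ from sets of responses.
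\end{description}

We use the standard bracket code of $w\in\NC(m)$ (see, e.g., \cite{Meanders}). It has $2m$ letters. Letter $2j-1$ is opening exactly when $j$ is least in its block, and letter $2j$ is closing exactly when $j$ is greatest in its block. If $j'$ is the successor of $j$ in a block, letters $2j$ and $2j'-1$ are matched. The first and last letters belonging to a block are also matched. The code is a bijection onto the balanced words of length $2m$, so $|\NC(m)|\le4^m$.

\subsection{Best responses}
There are few distinct best responses, and all of them can be found quickly.

\begin{proposition}\label{p:few}
Let $L$ be an ordered list and $W$ a set of partitions of $m\ge1$ points. The number of distinct responses $b(w)$, $w\in W$, is at most the rank over $\mathbb F_2$ of the $L\times W$ compatibility matrix. This rank is at most $2^{m-1}$.
\end{proposition}
\begin{proof}
Let $a_1,a_2,\dots$ be the distinct responses in list order, and choose $w_j\in W$ with $b(w_j)=a_j$. Then $a_j\sim w_j$, while $a_l\not\sim w_j$ for $l<j$. These rows and columns form a triangular matrix with unit diagonal.

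The rank bound is from \cite{CutCount,BCKN}. If the join of $a$ and $w$ has $n$ blocks, exactly $2^{n-1}$ sets contain the point 1 and are unions of blocks of both partitions. This number is odd exactly when $a\sim w$. Hence the matrix factors through the $2^{m-1}$ sets containing 1.
\end{proof}

\begin{proposition}\label{p:fast}
Given an ordered list of distinct members of $\NC(m)$, where $1\le m\le k$, the responses $b(w)$ for all $w\in\NC(m)$ can be computed in $4^mk^{O(\log k)}$ time.
\end{proposition}
\begin{proof}
First we describe how to remove one point. Let $m\ge2$, and suppose that letters $l,l+1$ of the code of $w$ are ``$(\,)$''. Erasing them gives the code of some $w'\in\NC(m-1)$. Define a partial map $\rho_l:\NC(m)\to\NC(m-1)$ as follows.
\begin{itemize}
\item If $l=2j-1$, then $j$ is a singleton of $w$, and $w'$ arises by deleting it. The map $\rho_l$ deletes $j$ from $a$. It is undefined if $j$ is a singleton of $a$.
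\item If $l=2j$, then $j$ and $j+1$ share a block of $w$, and $w'$ arises by identifying them. The map $\rho_l$ merges their blocks in $a$ and identifies the two points. The result is noncrossing because the points are consecutive.
\end{itemize}
In both cases
\begin{equation}\label{e:step}
a\sim w\iff \rho_l(a)\text{ is defined and }\rho_l(a)\sim w'.
\end{equation}

Next we choose an order of erasure. A balanced word with $m$ pairs can be erased one adjacent ``$(\,)$'' at a time, so that the erased positions always form at most $1+\log_2m$ intervals of the original word. For a word $(P)$ with $P$ balanced, erase $P$ recursively and then the outer pair. For a concatenation of two nonempty balanced words, erase the longer and then the shorter. The shorter has at most $m/2$ pairs, and the erased longer word adds one interval. The claim follows by induction.

A {\bf\emph{stage}} is a set of erased positions, together with their letters, that occurs for some $w$ after $n\le m-1$ erasures. For given $n$ there are at most
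\begin{equation}\label{e:stages}
4^n(2m+1)^{2+2\log_2m}
\end{equation}
stages. For each stage $\sigma$ we compute a table $f_\sigma$ on $\NC(m-n)$, whose values are list members or $\infty$. It has the following property. Whenever the code of $w$ agrees with $\sigma$, erasing $\sigma$ leaves the code of a partition $w/\sigma$, and
\begin{equation}\label{e:inv}
b(w)=\min\{f_\sigma(a): a\sim w/\sigma\},
\end{equation}
the minimum being taken in list order.

For the empty stage, $f_\sigma(a)=a$ if $a$ is listed, and $f_\sigma(a)=\infty$ otherwise. Now run through all $w$ and follow their erasures. When a stage $\sigma$ is met for the first time, it arises from a stage $\sigma'$ by erasing letters $l,l+1$ of the remaining word. Store
\[
f_\sigma(a')=\min\{f_{\sigma'}(a):\rho_l(a)=a'\}.
\]
Every code that agrees with $\sigma$ agrees with $\sigma'$ and has ``$(\,)$'' in these two places. So \eqref{e:step} gives \eqref{e:inv} for all such codes, including those that reach $\sigma$ in another order.

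After $m-1$ erasures one point remains, and the only table entry is $b(w)$. A table for a stage with $n$ erasures costs $O^*(4^{m-n})$. Multiplying by \eqref{e:stages} and summing over $n$ proves the bound.
\end{proof}

\subsection{Traces}
Consider a nonroot edge $e$ with children $e_1,e_2$. Once a partition of $M_{e_1}$ is fixed, only some responses at $e_2$ are relevant. The {\bf\emph{trace}} $h(a)$ of $a\in\NC(M_{e_1})$ consists of the nonempty sets $B\cap(Y\cup I)$ for the blocks $B$ of $a$. Such a set is marked {\bf\emph{closed}} if $B\subseteq Y$, and {\bf\emph{open}} otherwise.

For a trace $h$, let $W(h)$ contain those $w\in\NC(M_{e_2})$ in which every closed set is a block and every open set lies within a block. Let $u(h)$ be $z$ plus the number of open sets. Let $t(a)$ count the blocks of $a$ that meet both $X$ and $Y$. By (S2),
\begin{equation}\label{e:u}
u(h(a))\le z+t(a)+2 .
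\end{equation}

\begin{proposition}\label{p:trace}
The set $W(h)$ can be listed in $O^*(4^{u(h)})$ time. For any ordered list of partitions of $M_{e_2}$, the members of $W(h)$ have at most $2^{u(h)}$ distinct best responses.
\end{proposition}
\begin{proof}
Let $P$ consist of $Z$ and one point from each open set, so that $|P|=u(h)$. Each $w\in W(h)$ is the join of the sets of $h$ with the noncrossing restriction $w|_P$. Thus $W(h)$ is listed by running through $\NC(P)$ and discarding the results that cross.

If $P$ is empty, then $|W(h)|\le1$. Otherwise, for a listed partition $a$, let $\hat a$ be its join with the sets of $h$. For $w\in W(h)$, we have $a\sim w$ exactly when every block of $\hat a$ meets $P$ and $\hat a|_P\sim w|_P$. Each row of the compatibility matrix on the columns $W(h)$ is therefore zero or a row of a compatibility matrix on $P$. Apply Proposition~\ref{p:few}.
\end{proof}

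A large value of $t(a)$ makes this bound weak. The next statement, proved in Appendix~\ref{a:count}, shows that such partitions are rare.

\begin{proposition}\label{p:count}
If $L\subseteq\NC(M_{e_1})$ and $|L|\le2^{|M_{e_1}|}$, then
\begin{equation}\label{e:c1}
\sum_{a\in L}2^{u(h(a))}=O^*\big(18^{(x+y)/3}\,2^z\big).
\end{equation}
In addition, summing over all distinct traces,
\begin{equation}\label{e:c2}
\sum_h4^{u(h)}=O^*\big((25/4)^y\,4^z\big).
\end{equation}
\end{proposition}

\subsection{Dynamic programming procedure}
A {\bf\emph{coloring}} of a nonroot edge $e$ is a subset $c\subseteq M_e$. A {\bf\emph{partial solution}} for $(e,c)$ is a set $D\subseteq V(G_e)$ with $D\cap M_e=c$ such that every component of $G_e^D$ meets $M_e$. By (S1), these components induce a partition $a(D)\in\NC(M_e)$. The cost of the partial solution is the cost of $D\cap U_e$.

For each $(e,c)$ the algorithm stores a table $b_{e,c}$ of best responses, and the list $L_e(c)$ of partial solutions that occur in this table.

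\begin{algorithm}\label{alg}
Process the tree edges $e$ from the leaves upward.
\begin{enumerate}
\item At a leaf, take all partial solutions as candidates and go to step 4.
\item Otherwise, name the children so that $z\le x$. For each $c'\subseteq X\cup Y\cup Z\cup I$, put $c_j=c'\cap M_{e_j}$. Pair each $D_1\in L_{e_1}(c_1)$ with the following sets $D_2$.
\begin{itemize}
\item If $y>0.608k$ or $e$ is the root, use all of $L_{e_2}(c_2)$.
\item Otherwise put $h=h(a(D_1))$ and use
\[
R(c_2,h)=\{b_{e_2,c_2}(w):w\in W(h)\}.
\]
This set is computed once for each $(c_2,h)$ and stored.
\end{itemize}
\item At the root, return the cheapest union $D_1\cup D_2$ that is an RCDS. Elsewhere, every union that is a partial solution becomes a candidate for $(e,c'\cap M_e)$.
\item For each $c$, keep one cheapest candidate per partition and sort these by cost. Compute $b_{e,c}$ on $\NC(M_e)$ by Proposition~\ref{p:fast}, and let $L_e(c)$ be its set of values.
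\end{enumerate}
\end{algorithm}

A candidate is stored as its partition, its cost and two pointers. The union $D_1\cup D_2$ is a partial solution exactly when every block of the join of $a(D_1)$ and $a(D_2)$ on $M_{e_1}\cup M_{e_2}$ meets $M_e$. At the root it is an RCDS exactly when this join has one block. Its cost is the sum of the two costs and the cost of $c'\cap Y$. Each pair therefore takes $O^*(1)$ time.

\begin{proposition}\label{p:correct}
Algorithm~\ref{alg} returns a minimum cost RCDS.
\end{proposition}
\begin{proof}
Let $D$ be an RCDS and $e$ a nonroot edge. Every component of $G_e^D$ and of $\bar G_e^D$ meets $M_e$. By (S1), the latter components induce a partition $w_e(D)\in\NC(M_e)$. Replacing $D\cap V(G_e)$ by a partial solution $D^\circ$ with the same coloring leaves $\bar G_e^D$ unchanged. The result is an RCDS exactly when $a(D^\circ)\sim w_e(D)$. In particular, if $D\cap V(G_e)$ is a candidate, it can be exchanged for the best response to $w_e(D)$ at no extra cost.

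We show by induction that every RCDS $D$ can be changed inside $U_e$, at no extra cost, into an RCDS whose restriction to $G_e$ lies in $L_e(D\cap M_e)$. At a leaf one exchange suffices. Otherwise, apply the hypothesis to $e_1$ and then to $e_2$. The second change does not affect $V(G_{e_1})$, so both restrictions $D_1,D_2$ are now in their lists.

Suppose that step 2 uses traces, and put $h=h(a(D_1))$. We have $\bar G_{e_2}=G_{e_1}\cup\bar G_e$. Each set of $h$ lies in one component of $G_{e_1}^D$. For a closed set this component avoids $X\cup I$, and hence avoids $\bar G_e$. It is then a whole component of $\bar G_{e_2}^D$. Thus $w_{e_2}(D)\in W(h)$, and an exchange at $e_2$ puts $D_2$ into $R(c_2,h)$.

With either rule, $D_1\cup D_2$ is now a candidate, and an exchange at $e$ completes the induction. Applying the claim to an optimal RCDS and the two children of the root shows that step 3 examines an optimal set.
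\end{proof}

\subsection{Fixed parameter tractability}
We now complete the proof of Proposition~\ref{p:main}(a). Proposition~\ref{p:few} gives $|L_e(c)|\le2^{|M_e|}$. Step 4 takes $8^kk^{O(\log k)}$ time per tree edge, and at most $8^k$ pairs are formed at the root. By (S2), the set $I$ contributes only constant factors below.

If $y>0.608k$, then by \eqref{e:width} the number of pairs is of order
\begin{align*}
2^{x+y+z}\,2^{x+y}\,2^{y+z}&=4^{x+y}4^{y+z}2^{-y}\\
&\le(16\cdot2^{-0.608})^k<10.498^k .
\end{align*}
Now let $y\le0.608k$. By Proposition~\ref{p:trace} and \eqref{e:c2}, building all sets $R(c_2,h)$ costs $O^*$ of
\begin{align*}
2^{y+z}(25/4)^y4^z&=8^{y+z}(25/16)^y\\
&\le\big(8\,(25/16)^{0.608}\big)^k<10.495^k .
\end{align*}
Since $z\le x$, we have $z\le k/2$. By Proposition~\ref{p:trace} and \eqref{e:c1}, the number of pairs is $O^*$ of
\[
2^{x+y+z}18^{(x+y)/3}2^z\le(4\cdot18^{1/3})^k<10.484^k .
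\]
Every tree edge is therefore processed in $O(10.5^k)$ time. There are $2|E|-1$ tree edges, and the solution is read off from the pointers. This proves part (a).

\subsection{Connected dominating sets}
\begin{proposition}\label{p:cds}
Given a sphere-cut decomposition of width $k$ of a bridgeless plane graph, a minimum cost CDS can be found deterministically in $O(9.25^k|E|)$ time, for arbitrary real costs. Hence the problem is solvable in $O(2^{6.81\sqrt n})$ time on planar graphs with $n$ nodes.
\end{proposition}
\begin{proof}
Some node has at most five neighbors. So at most six trials suffice to guess a node $s$ of an optimal solution. Root the decomposition next to a leaf whose edge contains $s$. Then $s\notin U_e$ for all nonroot $e$.

Color each middle set with $1$, $0$ and $\hat0$. A partial solution is now a set $D\subseteq V(G_e)$ with three properties. The set $D\cap M_e$ consists of the nodes colored 1. Within $G_e$, the set $D$ dominates $U_e$ and the nodes colored 0. Every component of the induced subgraph $G_e[D]$ meets $M_e$. Partitions and traces are taken on the nodes colored 1. If there are none, only the empty set can be a partial solution, and it is kept without pruning.

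At a merge, nodes of $X\cup Z$ keep their colors. A node of $Y$ receives $(1,1)$, $(0,\hat0)$ or $(\hat0,0)$ in the children. A node of $I$ receives one of these pairs or $(\hat0,\hat0)$, with parent color $1,0,0,\hat0$ respectively. Traces are used at every nonroot merge. At the root, we select the cheapest union that is connected and contains $s$.

The induction in Proposition~\ref{p:correct} is applied to a CDS $D\ni s$ and any coloring for which $D\cap V(G_e)$ is a partial solution and the nodes colored $\hat0$ are dominated in $\bar G_e$. For each node of $Y\setminus D$, and each node of $I$ colored 0, give the color 0 to a child in which the node is dominated. Both child colorings then satisfy the same condition, and exchanges preserve it. The argument about components is unchanged, with induced subgraphs in place of $H^D$.

Sum \eqref{e:c1} and \eqref{e:c2} over the colorings, counting only nodes colored 1 in their exponents. The number of pairs is $O^*$ of
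\[
(2+18^{1/3})^{x+y}4^z\le\big(2(2+18^{1/3})\big)^k<9.242^k .
\]
The sets $R$ cost $O^*((2+25/4)^y6^z)=O^*(8.25^k)$, and step 4 costs $6^kk^{O(\log k)}$. Finally, planar graphs have branchwidth at most $\sqrt{4.5n}$ \cite{FT}, and $\sqrt{4.5}\,\log_29.25<6.809$.
\end{proof}

\section{Dynamic programming for general graphs}\label{sec:general}
Parts (b) and (c) of Proposition~\ref{p:main} use one recursion, with a parameter $g=2$ for (b) and $g=1$ for (c).

\subsection{Notations}
Fix a node $s$. We work in an exterior algebra, whose generators anticommute and square to zero. Each node $v\ne s$ has a generator $\xi_v$, and also a generator $\eta_v$ if $g=2$. Put $\xi_s=\eta_s=0$. For an arbitrarily oriented edge $f=uv$ define
\[
\phi_f=\begin{cases}1+r_f(\xi_u-\xi_v),&g=1,\\
1+(\xi_u-\xi_v)(\eta_u-\eta_v),&g=2.\end{cases}
\]
For $g=1$, the scalars $r_f$ and further scalars $r_v$, $v\in V$, are indeterminates over a prime field $\mathbb F_p$. For $g=2$ we work over $\mathbb Z$ and put $r_v=1$. Products over edges follow the left to right order of the leaves.

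Let $P_D$ be the coefficient of the product of all generators, taken in a fixed order, in
\[
\prod_{v\in D}r_v\prod_{f\in E(G^D)}\phi_f .
\]
For a set $F$ of $|V|-1$ edges, the signed incidence matrix without row $s$ has determinant $\pm1$ if $F$ is a spanning tree, and 0 otherwise. For $g=1$, it follows that $P_D$ is the sum of the monomials $\pm\prod_{v\in D}r_v\prod_{f\in F}r_f$ over the spanning trees $F$ of $G^D$. For $g=2$ the determinant is squared. Then $P_D$ is the number of these trees, up to a sign independent of $D$. In both cases, for any family $\mathcal F$ of node sets,
\begin{equation}\label{e:nocancel}
\sum_{D\in\mathcal F}P_D\ne0\iff\mathcal F\text{ contains an RCDS.}
\end{equation}

\subsection{Dynamic programming procedure}
Let $\theta_e$ be a fixed ordered product of the generators of $U_e$, and let $\lambda$ be a further scalar indeterminate. For $c\subseteq M_e$ consider
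\begin{equation}\label{e:table}
\sum_{\substack{D\subseteq V(G_e)\\ D\cap M_e=c}}\ \prod_{v\in D\cap U_e}(\lambda r_v)\prod_{f\in E(G_e^D)}\phi_f .
\end{equation}
Write the part divisible by $\theta_e$ as $\theta_eA_e(c)$, where $A_e(c)$ involves only generators of $M_e$. With $q=2^{g+1}$, the table $A_e$ consists of at most $q^k$ polynomials in $\lambda$. Leaf tables are computed directly. The root table is $\sum_D\lambda^{|D|}P_D$.

The generators of $U_{e_j}$ occur only in $G_{e_j}$. Hence $\theta_eA_e(c)$ is the part divisible by $\theta_e$ of
\begin{equation}\label{e:rec}
\sum_{c_Y\subseteq Y}\ \prod_{v\in c_Y}(\lambda r_v)\ \theta_{e_1}A_{e_1}(c_1)\,\theta_{e_2}A_{e_2}(c_2),
\end{equation}
where $c_j=(c\cup c_Y)\cap M_{e_j}$.

\begin{proposition}\label{p:join}
For fixed $\alpha>\omega$, recursion \eqref{e:rec} can be evaluated for all $c$ with $O^*(q^{\alpha k/2})$ operations on table entries.
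\end{proposition}
\begin{proof}
Write the monomials of the first table as $\mu_X\mu_I\mu_Y$ and those of the second as $\nu_Y\nu_I\nu_Z$, according to the nodes that own the generators. A pair contributes only if $\nu_Y$ is complementary to $\mu_Y$. In that case
\[
\theta_{e_1}\mu_X\mu_I\mu_Y\,\theta_{e_2}\nu_Y\nu_I\nu_Z=\pm\,\theta_e\,\mu_X(\mu_I\nu_I)\nu_Z ,
\]
and the sign depends only on the first monomial. Absorb this sign and the scalar factor of \eqref{e:rec} into the first table.

For each of the $2^i$ colorings of $I$, what remains is a matrix product over the exterior algebra of $I$. Rows are indexed by a coloring of $X$ and a monomial $\mu_X$. Inner indices and columns are defined likewise on $Y$ and $Z$. Put $n=\lceil gi/2\rceil$. Appendix~\ref{a:ext} reduces this product to $O^*(1)$ ordinary products of format $q^x2^n\times q^y2^n\times q^z2^n$. The conversions take $O^*(q^k)$ operations in total.

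Let $m=\min\{x,y,z\}$, and cut the matrices into squares of side $q^m2^n$. The total cost is $O^*$ of
\[
2^i\,2^{\alpha n}\,q^{(x+y+z-m)+(\alpha-2)m}.
\]
By \eqref{e:width}, $x+y+z-m\le k-i$ and $m\le(k-i)/2$. The last factor is thus at most $q^{\alpha(k-i)/2}$. Since $\alpha\ge2$, the first two factors together are $O(q^{\alpha i/2})$.
\end{proof}

To keep the polynomials short, we truncate each table as soon as it is computed. Let $d_e$ be the least power of $\lambda$ that occurs anywhere in it. All powers above $d_e+2k$ are discarded. This restricts later sums to sets with $|D\cap U_e|\le d_e+2k$. The justification is a replacement argument of the kind used for finite integer index \cite{Meta}.

\begin{proposition}\label{p:window}
No table vanishes, and no minimum cardinality RCDS is discarded.
\end{proposition}
\begin{proof}
Suppose that a minimum RCDS $D^\star$ has survived until $e$ is processed. By \eqref{e:nocancel}, finishing without further truncation would give a nonzero root table. So $A_e\ne0$.

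Some $D'\subseteq V(G_e)$ with $|D'\cap U_e|=d_e$ contributes a nonzero term to $A_e$. Every component $K$ of $G_e^{D'}$ meets $M_e\cup\{s\}$. Otherwise all generators $\xi_v$, $v\in V(K)$, would have to come from edges of $K$. The differences $\xi_u-\xi_v$ on these edges span only $|V(K)|-1$ dimensions, so any product of $|V(K)|$ of them is zero.

Put $D''=(D^\star\setminus U_e)\cup M_e\cup D'$. Every component of $\bar G_e^{D^\star}$ meets $M_e$. Hence every component of $G^{D''}$ meets $M_e\cup\{s\}$, and there are at most $k+1$ components. Adding an end of an edge between two components merges them. At most $k$ additions therefore give an RCDS, and
\[
|D^\star|\le|D^\star\setminus U_e|+d_e+2k .
\]
Thus $|D^\star\cap U_e|\le d_e+2k$.
\end{proof}

By \eqref{e:nocancel}, the least power of $\lambda$ at the root is the minimum size of an RCDS. Appendix~\ref{a:ret} retrieves such a set at a constant multiple of the cost of the recursion.

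\subsection{Fixed parameter tractability}
Each stored polynomial has at most $2k+1$ coefficients. The computation therefore takes $O^*(q^{\alpha k/2})|E|$ scalar operations. The factor polynomial in $k$ is absorbed by starting from a slightly smaller $\alpha>\omega$. The exponent $\omega$ is the same over $\mathbb Q$ and $\mathbb C$ \cite[Ch.~15]{BCS}. So we may use one fixed recursive multiplication scheme with rational coefficients. It is also valid modulo every sufficiently large prime.

For $g=2$, all table coefficients have absolute value at most $2^{|V|}5^{|E|}$. With denominators cleared, the intermediate values of a merge also have $O(|E|)$ bits. Fast integer arithmetic gives Proposition~\ref{p:main}(b).

For $g=1$, choose a sufficiently large prime $p\ge12|E|^3$ with $O(\log|E|)$ bits. Sampling and primality testing find one in polylogarithmic time, except with probability $1/(2|E|)$. Substitute independent uniform elements of $\mathbb F_p$ for all $r_v$ and $r_f$. Return $V$ if no prime is found or if a table vanishes.

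To bound the error, consider the run with indeterminates. For each $e$, select one nonzero coefficient of $\lambda^{d_e}$. These are fewer than $2|E|$ polynomials, each of degree at most $3|E|$. By the Schwartz--Zippel lemma, the probability that any of them evaluates to zero is at most $6|E|^2/p\le1/(2|E|)$. If none does, then by induction the numerical run has the same values $d_e$, and it finds the optimum. This proves Proposition~\ref{p:main}(c).

\section{Comparison of the bounds}\label{sec:comp}
Table~\ref{tab} lists deterministic bases, with $9/4$ substituted for $\omega$ in the earlier bounds as well. The entry 26.9 is not stated in \cite{PBR}. It is the value $2^{\omega+5/2}$ that the accounting of that paper gives for the RCDS problem, with $2^{7k/2}$ pairs and an elimination cost of $2^{(\omega-1)k}$ per pair. That transferred algorithm is linear in $|E|$, whereas Proposition~\ref{p:main}(b) is nearly quadratic. All entries are worst case bounds, and the new algorithms have not been implemented.

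\begin{table}[h]
\centering
\caption{approximate base of the dependence on $k$}\label{tab}
\begin{tabular}{|l|l|l|}
\hline
Problem & Earlier & Here\\ \hline
Planar RCDS, unit costs & 432 \cite{SL} & 10.5\\ \hline
Planar RCDS, real costs & 26.9, from \cite{PBR} & 10.5\\ \hline
General RCDS, unit costs & 26.9, from \cite{PBR} & 10.38\\ \hline
Planar CDS, real costs & 16.6 \cite{PBR} & 9.25\\ \hline
Planar CDS, small integer costs & 14.81 \cite{Meanders} & 9.25\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
The planar RCDS problem can be solved deterministically in linear time with base 10.5 in place of 432, even with unequal protection costs. The underlying best response method also improves the deterministic bounds for the planar CDS problem. With unit costs, planarity is unnecessary, and the randomized base is conditionally optimal if $\omega=2$. The deterministic bases remain well above the conditional lower bound of 4, and that lower bound is proved here only for general graphs. Closing these gaps is left open.

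\appendix

\subsection{Counting partitions and traces}\label{a:count}
We prove Proposition~\ref{p:count}. Delete the at most two points of $I$. This preserves $t(a)$, and a partition or a trace can be restored in at most $k^2$ ways. By (S3), we may number the remaining points with $X$ before $Y$.

A block that meets both sets contributes exactly two matched pairs joining the first $2x$ letters of the code to the last $2y$. Other blocks contribute none. If $t(a)=t$, the first part thus has $x-t$ closing brackets, and the second part has $y-t$ opening brackets. The binomial theorem gives
\begin{equation}\label{e:binom}
\binom{2n}{n-t}\le\gamma^{\,n-t}(1+1/\gamma)^{2n}\qquad(\gamma>0).
\end{equation}
With $\gamma=8$, the number of codes with $t(a)=t$ is at most
\[
N_t=\binom{2x}{x-t}\binom{2y}{y-t}\le(81/8)^{x+y}\,64^{-t}.
\]
The number of members of $L$ with $t(a)=t$ is therefore $O^*$ of
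\[
\min\{2^{x+y},N_t\}\le(2^{x+y})^{5/6}N_t^{1/6}\le18^{(x+y)/3}\,2^{-t}.
\]
Multiply by $2^{z+t+2}$, as in \eqref{e:u}, and sum over $t\le k$. This gives \eqref{e:c1}.

The last $2y$ letters determine the trace on $Y$. Indeed, their matched pairs give the successor relation within its sets, and a set is open exactly when the first letter of its least point is closing. By \eqref{e:binom} with $\gamma=4$, the partitions with $t(a)=t$ have $O^*((25/4)^y4^{-t})$ distinct traces. Multiplying by $4^{z+t+2}$ and summing gives \eqref{e:c2}.

\subsection{Matrix products over an exterior algebra}\label{a:ext}
This is the method of \cite{Wlo}, applied to matrices and written in the Jordan--Wigner representation. Pad the algebra to $2n$ generators. Let
\[
S=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad T=S^{\mathsf T},\qquad J=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\]
Put $S_j=J^{\otimes(j-1)}\otimes S\otimes\mathbf 1^{\otimes(n-j)}$, and define $T_j$ likewise. These $2^n\times2^n$ matrices square to zero and anticommute, except that $S_jT_j+T_jS_j=\mathbf 1$. Let $\psi$ be the linear map that sends each ordered monomial to the corresponding ordered product of $S_1,T_1,\dots,S_n,T_n$.

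Such a product has one factor from $\{\mathbf 1,S_j,T_j,S_jT_j\}$ for each $j$. Substitute $\mathbf 1=S_jT_j+T_jS_j$. The products with one factor from each $\{T_jS_j,S_j,T_j,S_jT_j\}$ are, up to sign, the $4^n$ matrix units. Thus $\psi$ is a Kronecker power of a $4\times4$ integer matrix of determinant $\pm1$, followed by a signed permutation. Both $\psi$ and $\psi^{-1}$ can be applied with $O((n+1)4^n)$ additions and sign changes, one tensor factor at a time.

Reordering a product of these matrices follows the rules of the exterior algebra, except for additional terms with fewer factors. If $f,f'$ are homogeneous of degrees $d,d'$, then $ff'$ is therefore the degree $d+d'$ part of $\psi^{-1}(\psi(f)\psi(f'))$. To multiply two matrices over the algebra, split both by degree and replace each entry by its image under $\psi$. For each of the $(2n+1)^2$ pairs of degrees, multiply the block matrices, convert back and keep the appropriate degree. Add the results.

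\subsection{Retrieval of a solution}\label{a:ret}
Freeze the ranges $[d_e,d_e+2k]$, so that truncation becomes a fixed linear map. Let $\kappa\ne0$ be the root coefficient of least degree $d$. It is linear in each leaf table. Each leaf table is a sum of four terms, one for each subset of the ends of its edge.

Replace the leaf tables one at a time by a single term, keeping $\kappa\ne0$. Choices that disagree on a node contribute zero, because \eqref{e:rec} matches colorings. At the end, $\kappa$ is therefore the value of $P_D$ for a single set $D$ of size $d$. This set is an RCDS, whatever random values were used.

Visit the leaves in depth first order. On entering $e$, carry the linear form that expresses $\kappa$ in terms of $A_e$. With the table of one child fixed, the merge is a linear circuit in the table of the other. Running this circuit backward gives the form for that child at a constant multiple of the cost (the transposition principle, see \cite[Ch.~13]{BCS}). On leaving $e$, recompute its table. Each tree edge needs a constant number of merges and transposed merges. For $g=2$, the coefficients of the forms come from the factors outside $G_e$, so they also have $O(|E|)$ bits.

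\subsection{Reduction from satisfiability}\label{a:lower}
We prove Proposition~\ref{p:lower}. Variables are encoded in groups, as in \cite{LMS,CutCount}. Fix an even $m$ so large that $\beta=\lfloor2\log_2\binom m{m/2}\rfloor$ satisfies $(4-\varepsilon)^{m/\beta}<2$. This is possible because $\beta/m\to2$.

{\bf\emph{A grid of choices.}} Assign the variables to $w+1$ slots so that variables in a common bag have different slots. Group the slots into $N=\lceil(w+1)/\beta\rceil$ rows of at most $\beta$ slots. Make one column per clause, attach to it a bag containing the clause's variables, and order the columns by their bags. Neighboring cells are joined by wires.

A horizontal wire carries the values of those variables of its row that lie in both bags. A vertical wire carries a bit stating whether the rows above it satisfy the clause. An {\bf\emph{option}} of a cell is an assignment to its variables, together with consistent values on its wires. The outgoing bit must be the disjunction of the incoming bit and the clause's literals in this row. The first row starts from false, and the last row must end with true. Each cell has at most $2^{\beta+1}$ options, and we may assume that it has at least one. Since each variable occupies consecutive columns, $F$ is satisfiable exactly when options can be chosen that agree on all wires.

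Encode the values of each wire injectively by pairs $(A,C)$ of $m/2$-element subsets of $\{1,\dots,m\}$. At one end of the wire, replace $C$ by its complement. An option $\sigma$ then specifies a pair $(A_\sigma,C_\sigma)$ at each of its wire ends. Two options agree on a wire exactly when their sets $A$ are equal and their sets $C$ cover $\{1,\dots,m\}$.

{\bf\emph{The graph.}} Put $\ell=3m+1$ and
\[
K=1+\ell\cdot\#\text{cells}+\tfrac{3m}2\cdot\#\text{wires}.
\]
A {\bf\emph{demand}} on a node set consists of $K+1$ new nodes, each adjacent to exactly that set. An RCDS of size at most $K$ must meet the set. Construct the following.
\begin{itemize}
\item A hub $o$, with a demand on $\{o\}$.
\item For each wire, nodes $v_1,\dots,v_m$. For each of its ends, nodes $p_1,\dots,p_m$ and edges $p_jv_j$.
\item For each cell and each layer $l\in\{1,\dots,\ell\}$, a selector $z_{\sigma,l}$ adjacent to $o$ for every option $\sigma$, and a demand on the set of these selectors.
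\item For each cell, layer $l$, incident wire end and index $j$, demands on
\[
\{v_j\}\cup\{z_{\sigma,l}:j\notin A_\sigma\},\quad
\{p_j\}\cup\{z_{\sigma,l}:j\notin C_\sigma\},
\]
and the edges $p_jz_{\sigma,l}$ for all $\sigma$ with $j\notin A_\sigma\setminus C_\sigma$.
\end{itemize}

{\bf\emph{Correctness.}} Given agreeing options, choose the hub, their selectors in all layers, the nodes $v_j$ with $j\in A_\sigma$, and the nodes $p_j$ with $j\in C_\sigma$. This set $D$ has size $K$. In $G^D$ all selectors are adjacent to the hub. Each chosen $p_j$ is adjacent to a chosen selector, and each $v_j$ is adjacent to a chosen $p_j$. An unchosen $p_j$ is adjacent to a chosen selector or to a chosen $v_j$. Every demand node has a chosen neighbor. So $D$ is an RCDS.

Conversely, let $D$ be an RCDS with $|D|\le K$. Then $o\in D$. Charge each cell for its chosen selectors, for its chosen nodes $p_j$, and one half for each chosen $v_j$ on its wires. Consider a cell with $d\le4$ wires. If some layer has exactly one chosen selector $z_{\sigma,l}$, the demands force the nodes indexed by $A_\sigma$ and $C_\sigma$. The charge is then at least $\ell+3md/4$. Otherwise it is at least $2\ell>\ell+3md/4$.

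The values $\ell+3md/4$ sum to $K-1$, so equality holds in every cell. Hence $D$ contains no demand node and exactly one selector per layer. For each chosen selector, the chosen nodes $v_j$ and $p_j$ are exactly those indexed by its sets $A_\sigma$ and $C_\sigma$. In particular, the sets $A$ agree across each wire.

Suppose that $j$ lies in neither set $C$ of some wire. Then no neighbor of $v_j$ is chosen. If $v_j\notin D$, it is isolated in $G^D$. If $v_j\in D$, then $j\in A_\sigma\setminus C_\sigma$ for all chosen selectors at both ends. No neighbor of $v_j$ then has another chosen neighbor, so the star at $v_j$ is a component that misses $o$. Both cases are impossible. The options chosen in the first layers therefore agree.

{\bf\emph{Width.}} Process the cells column by column. A bag holds the hub, the nodes $v_j$ of the at most $N+1$ wires leaving the processed region, a bounded number of nodes of the current cell and its wires, and one demand node at a time. This gives a path decomposition of width $mN+O(1)$. Ordering the edges by their bags gives a branch decomposition of width $mN+O(1)$. The graph has polynomial size, so the assumed algorithm decides $F$ in $(4-\varepsilon)^{mw/\beta}|F|^{O(1)}$ time. The choice of $m$ completes the proof.

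\end{document}
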